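\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\alg}[1]{\textsf{#1}}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\title{Solving Distributed Variational Inequalities with a Dimension-Free Number of Bits, with Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

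\begin{document}
\maketitle

\begin{abstract}
Variational inequalities describe adversarial training, games and other learning problems that have no single loss. When they are solved on many devices, communication is often the main cost. The known compressed methods still pay the dimension $d$ times the Lipschitz constant $L$, and save at most the square root of the number of devices. We show that the product $dL$ can be replaced by a bound $T$ on the nuclear norm of the Jacobian, for arbitrary nonlinear monotone operators. Started at distance $R$ from a solution, our method \alg{MATRYOSHKA} finds a point with residual $\eps$ while each device sends and receives $\tO(TR/\eps)$ bits. The dimension does not enter, even logarithmically. In the $\mu$-strongly monotone case the cost is $\tO(T/\mu)$ bits. Up to logarithms, the method needs no more rounds or operator evaluations than the best uncompressed first-order methods, and it never sends a full vector. We also prove lower bounds for all randomized protocols. They show that $TR/\eps$ is the right order once $d\ge TR/\eps$, and that no Schatten norm weaker than the nuclear norm allows a dimension-free guarantee.
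\end{abstract}

\section{Introduction}

\subsection{Variational inequalities in large models}

Variational inequalities (VIs) contain minimization, saddle point problems (SPPs) and fixed point problems as special cases \cite{FP}. In learning applications the operator is built from data stored on many devices, and the number of parameters $d$ is very large. The Extra Gradient method \cite{Korp,Nem} solves an $L$-Lipschitz, $\mu$-strongly monotone VI in $\tO(L/\mu)$ iterations. Its distributed version exchanges whole vectors, so each device sends $\tO(dL/\mu)$ numbers.

\subsection{Compression for distributed VIs}

Beznosikov, Richt\'arik, Diskin, Ryabinin and Gasnikov \cite{MASHA} gave the first compressed methods for VIs with guarantees, \alg{MASHA1} and \alg{MASHA2}. With $M$ devices and messages shortened $\beta$ times, \alg{MASHA1} multiplies the traffic sent by the devices by $\sqrt{1/M+1/\beta}$. They conjectured that this factor is optimal. They also posed two problems: to deal with the need for occasional uncompressed messages, and to prove lower bounds.

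Later work combined compression with data similarity and local steps \cite{OptMASHA,Pillars}, and with adaptive quantization \cite{QGenX}. Lower bounds have been proved for restricted classes of compressed methods, both for VIs \cite{Pillars} and for minimization \cite{HCYY,HHY}. The guarantees of all these methods grow at least linearly with $d$.

\subsection{Spectral decay in distributed minimization}

The product $dL$ treats every direction as equally sensitive, while in over-parameterized models most directions barely matter. For minimization this can be exploited \cite{SHR,CORE}. The work closest to ours is \alg{CORE} of Yue et al.\ \cite{CORE}. If all Hessians of a strongly convex $f$ are dominated by one matrix $A$, then gradient descent with common Gaussian sketches needs $\tO(\tr(A)/\mu)$ numbers per device. An accelerated version is available for least squares. The reason is that isotropic noise of variance $\sigma^2$ raises $\E f$ by at most $\sigma^2\tr(A)/2$, although it raises the squared distance to the solution by $\sigma^2d$.

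\subsection{Towards dimension-free communication for VIs and SPPs}

A VI has no function $f$, an obstacle already stressed in \cite{MASHA}. The standard potential is the squared distance, which does pay $\sigma^2 d$. Moreover, the few sensitive directions of a nonlinear operator change from point to point, so no fixed subspace need contain them. To our knowledge, no dimension-free communication bound has been published for general nonlinear monotone VIs.

\section{Summary of Contributions}

We ask which quantity governs the communication cost of a VI when the dimension is very large. The answer is the following.
\begin{quote}
\emph{In high dimension, the bit complexity of monotone VIs is determined, up to logarithms, by the nuclear norm of the Jacobian. It is attained by a first-order method that keeps the iteration complexity of uncompressed methods.}
\end{quote}

\subsection{Theoretical complexity results}

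Let $T$ bound the sum of the singular values of the Jacobian. One can always take $T=dL$, and in many models $T$ does not depend on $d$. Theorem~\ref{th:main} gives $\tO(T/\mu)$ bits per device in the strongly monotone case and $\tO(TR/\eps)$ in the monotone case. The saving over Extra Gradient is $dL/T$ up to logarithms. It can be of order $d$ already for two devices, whereas the saving of \alg{MASHA1} is at most $\sqrt M$. We also obtain a weaker dimension-free bound in the non-monotone (Minty) case. Table~\ref{tab} in Appendix~\ref{app:table} collects the results.

\subsection{Lower bounds}

Our lower bounds allow arbitrary encodings, unlimited local computation and free broadcasts. If $d\ge TR/\eps$, the average device must send $\Omega(TR/\eps)$ bits, however many devices there are (Theorem~\ref{th:lb1}). If only the Schatten $p$-norm of the Jacobian is bounded, the cost grows like $d^{1-1/p}$ (Theorem~\ref{th:lb2}). Thus $p=1$ is the exact threshold for dimension-free communication.

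\subsection{Bidirectional compression without full vectors}

Our bounds count both directions, and no uncompressed vector is ever sent. Together with the lower bounds, this answers both problems of \cite{MASHA} in the high-dimensional regime. The server only adds residues modulo an integer, so the method can run on all-reduce. Nothing is assumed about the individual local operators.

\subsection{Techniques and their origins}

Several ingredients are borrowed.
\begin{itemize}
\item An exact iterate that is queried only through perturbed copies appears in error compensation \cite{SCJ,MASHA} and in \cite{PD}.
\item Binary trees for releasing noisy partial sums come from differential privacy \cite{DNPR,CSS}.
\item Averaging with an earlier iterate is the negative momentum of \cite{AM,MASHA}. Nested averaging of this kind was used for GANs in \cite{Look}.
\item Fixed point iterations for a proximal step go back to \cite{Nem}. Regularization is a standard route to small residuals, and the sharp rates are in \cite{Diak,YR}.
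\item Our compressor is a form of channel simulation \cite{HJMR,HPH}, with modular rounding as in \cite{LD}.
\end{itemize}
The new step is Lemma~\ref{lem:exact}. It shows that a noise vector can be reused for arbitrarily many proximal steps at a price of $T\sigma^2$ per unit of stepsize. It also shows that negative momentum at every time scale keeps the total length of all messages small.

\section{Problem Formulation and Assumptions}

\subsection{Problem formulation}

As in \cite{MASHA}, the VI is posed on all of $\R^d$. It is then equivalent to the equation
\begin{equation}\label{VI}
F(z^*)=0,\qquad F(z)=\frac1M\sum_{m=1}^M F_m(z),
\end{equation}
where device $m$ can evaluate $F_m:\R^d\to\R^d$. For an SPP $\min_x\max_y g(x,y)$ one takes $F=(\nabla_xg,-\nabla_yg)$. We assume that a solution $z^*$ exists, and that a point $z^0$ and a number $R\ge\|z^0-z^*\|$ are known to everyone.

The devices exchange bits with a server, which must output the answer. All parties have access to common randomness and compute with real numbers. We write $\|A\|_*$ for the sum of the singular values of $A$, and $\|A\|_{S_p}$ for their $\ell_p$ norm.

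\begin{example}[Games with linear or kernel features]
Let $g(x,y)=\frac1n\sum_{i=1}^n\ell_i(\la a_i,x\ra,\la b_i,y\ra)$, where $\|a_i\|,\|b_i\|\le1$ and each $\ell_i$ is convex-concave and $1$-smooth on $\R^2$. Each term has a Jacobian of rank at most $2$ and norm at most $1$. Hence $\|\nabla F\|_*\le2$ for all $n$ and $d$.
\end{example}

\begin{example}[Moving sensitive directions]
Let $g(x,y)=\log\sum_ie^{x_i}+x^\top Ay-\log\sum_je^{y_j}$, plus linear terms. Then $\|\nabla F\|_*\le2+2\|A\|_*$. In contrast, a fixed matrix that dominates all Hessians of the first term has trace at least $d_x/4$, where $d_x\ge2$ is the dimension of $x$.
\end{example}

\begin{example}[Weight decay]
If $F(z)=F_0(z)+\mu z$ with $F_0$ monotone and $\|\nabla F_0\|_*\le T_0$, then $\|\nabla F\|_*\le T_0+d\mu$. Our bound becomes $\tO(d+T_0/\mu)$, so the dimension is added to the conditioning instead of multiplying it.
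\end{example}

\subsection{Assumptions}

Both assumptions concern only the average operator $F$.

\begin{assumption}[Lipschitzness]\label{as:lip}
$F$ is $L$-Lipschitz, and $\|\nabla F(z)\|_*\le T$ for almost every $z$. Without loss of generality $L\le T$. We write $\theta=T/L$.
\end{assumption}

\begin{assumption}[Monotonicity]\label{as:mon}
One of the following holds for all $z,z'\in\R^d$.

\textbf{(SM)} $\la F(z)-F(z'),z-z'\ra\ge\mu\|z-z'\|^2$ with $\mu>0$.

\textbf{(M)} $\la F(z)-F(z'),z-z'\ra\ge0$.

\textbf{(NM)} $\la F(z),z-z^*\ra\ge0$.
\end{assumption}

\section{\alg{MATRYOSHKA}}

Section~\ref{sec:comp} introduces the compressor, and Section~\ref{sec:alg} presents the method and its guarantees. The proofs are in Appendices~\ref{app:facts}--\ref{app:minty}.

\subsection{Gaussian Compressor: Handling Shared Vectors}\label{sec:comp}

We call a vector \emph{public} if all parties know it. We call $a$ \emph{shared} if $a=\frac1M\sum_ma_m$ and device $m$ knows $a_m$. If $z$ is public, then $F(z)$ is shared. Linear combinations of shared vectors are formed without communication.

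Our only communication primitive turns a shared vector into a noisy public one:
\begin{equation}\label{Q}
Q_\sigma(a)=a+\zeta,\qquad \zeta\sim\cN(0,\sigma^2I)\ \text{ independent of the past}.
\end{equation}
The \emph{load} of this call is $1+\|a\|^2/\sigma^2$. The noise has squared norm about $\sigma^2d$ and may be far longer than $a$. In return, the price of the call depends only on its load.

\begin{lemma}\label{lem:bits}
Suppose that an algorithm communicates only through a fixed number of calls \eqref{Q}, with expected total load at most $W\ge2$. Then there is a protocol in which each device sends and receives at most $\cO(W\log W\log(MW))$ bits, with two rounds per call, and whose output is within total variation distance $0.03$ of the output of the algorithm.
\end{lemma}

\subsection{\alg{MATRYOSHKA}: Handling Reused Noise}\label{sec:alg}

We first explain why simpler designs fall short. Consider $K$ steps of size about $1/L$. Adding the noise \eqref{Q} to the iterate costs $\sigma^2d$ in squared distance. So we keep the iterate shared and exact, and evaluate $F$ at a noisy public copy. The price of fresh noise is then $\E\la F(z+\zeta),\zeta\ra\le T\sigma^2$, which allows $\sigma^2\approx R^2/(\theta K)$.

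Publishing the whole iterate at every step has total load about $\theta K^2$. Publishing only increments is no better, since the noise accumulates and $\sigma^2$ must be $K$ times smaller. Our target is $\theta K$.

A binary tree suggests itself. We publish the increments over dyadic blocks of steps, so that every public point contains only $\cO(\log K)$ noise vectors. Two difficulties arise.

First, a noise vector now stays in use for many steps, and the iterates come to depend on it. We deal with this by taking almost exact proximal steps. They are nonexpansive, so each query point is a $1$-Lipschitz function of each noise vector that it contains. Gaussian integration by parts then gives the same bound $T\sigma^2$ as for fresh noise.

Second, block increments can be long. If each step rotates the iterate by the angle $K^{-1/2}$, then each of the $\sqrt K$ blocks of length $\sqrt K$ moves it by about $R$. In \alg{MASHA1}, negative momentum keeps the iterate near one reference point. We apply it at the end of every block, at every scale.

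\begin{algorithm}[h]
\caption{\alg{MATRYOSHKA} (points $z$ are public; vectors $u$ and $a$ are shared)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Parameters:} depth $H$, stepsize $\gamma$, regularization $\nu$, momentum $\tau$, noise levels $\sigma_s$.
\State \textbf{Initialization:} $z^0$ and $u^0=0$.
\For{$s=0,1,\dots,H-1$}
\State Run \Call{Nest}{$H,z^s,u^s,\sigma_s$}
\State $u^{s+1}=$ the mean of the $2^H$ vectors returned in this run by the calls with $j=0$
\State $z^{s+1}=z^s+Q_{\sigma_s}(u^{s+1}-u^s)$\label{l:end}
\EndFor
\State \textbf{Output:} $z^H$
\Statex
\Function{Nest}{$j,z,u,\sigma$}
\If{$j=0$}\Comment{one proximal step}
\State $z_0=z$, $u_0=u$
\For{$i=0,1,\dots,H-1$}
\State $a_i=u-u_i-\gamma\big(F(z_i)+\nu u_i\big)$\label{l:a}
\State $u_{i+1}=u_i+a_i$, \quad $z_{i+1}=z_i+Q_{\sigma/2^{i+1}}(a_i)$\label{l:leaf}
\EndFor
\State \Return $u_H$
\EndIf
\State $u'=$ \Call{Nest}{$j-1,z,u,\sigma$}
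\State $z'=z+Q_\sigma(u'-u)$\label{l:edge}
\State $u''=$ \Call{Nest}{$j-1,z',u',\sigma$}
\State \Return $\tau u''+(1-\tau)u$\Comment{negative momentum}\label{l:mom}
\EndFunction
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} works with pairs $(z,u)$. The shared vector $u$ is the intended displacement from $z^0$. The public point $z$ equals $z^0+u$ plus noise. The method drives $F(z)+\nu u$ to zero. Since the regularizer acts on $u$ and not on $z$, it never sees the noise and adds no term $d\nu$ to $T$. For an integer $H\ge9$ we set
\begin{equation}\label{par}
K=2^H,\quad \gamma=\frac1{8L},\quad \nu=\frac{256L}K,\quad \tau=\frac H{H+1},\quad r_s=2^{-s}R,\quad \sigma_s^2=\frac{4r_s^2}{(H+1)K\theta}.
\end{equation}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:lip} and one case of Assumption~\ref{as:mon} hold. There is a protocol that, with probability at least $0.9$, gives all parties an $\eps$-solution $\hat z$. Its worst-case cost per device, counting bits in both directions, is as follows.
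\begin{itemize}
\item In the strongly monotone case ($\|\hat z-z^*\|\le\eps$, where $\eps\le R/2$):
\[
\tO\Big(\frac T\mu\log\frac R\eps\Big)\text{ bits},\qquad \tO\Big(\frac L\mu\log\frac R\eps\Big)\text{ rounds and evaluations of }F_m.
\]
\item In the monotone case ($\|F(\hat z)\|\le\eps$, where $\eps\le LR/2$):
\[
\cO\Big(\frac{TR}\eps\log^5\frac{MTR}\eps\Big)\text{ bits},\qquad \cO\Big(\frac{LR}\eps\log^2\frac{LR}\eps\Big)\text{ rounds and evaluations}.
\]
\item In the non-monotone case ($\|F(\hat z)\|\le\eps$, where $\eps\le LR/2$):
\[
\tO\Big(\frac{TL^3R^4}{\eps^4}\Big)\text{ bits},\qquad \cO\Big(\frac{L^2R^2}{\eps^2}\Big)\text{ rounds and evaluations}.
\]
\end{itemize}
Here $\tO(X)$ means $\cO(X\log^{\cO(1)}(2+MX))$, and all constants are absolute.
\end{theorem}

The monotone case uses Algorithm~\ref{alg}, and the strongly monotone case restarts it. The non-monotone case uses the simpler method of Appendix~\ref{app:minty}. In Algorithm~\ref{alg} an average message has $\tO(T/L)$ bits. Apart from evaluating $F_m$, a device spends $\cO(d)$ arithmetic operations per transmitted number.

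The monotone results of \cite{MASHA} are stated for the gap function. Theorem~\ref{th:main} covers this criterion too, at the price of an additive $d$.

\begin{corollary}\label{cor:gap}
Let Assumptions~\ref{as:lip} and~\ref{as:mon} (M) hold, let $\mathcal C$ be the ball of radius $R$ around $z^0$, and let $\eps\le LR^2$. With probability at least $0.9$, $\tO(d+TR^2/\eps)$ bits per device suffice to find $\hat z\in\mathcal C$ with $\max_{v\in\mathcal C}\la F(v),\hat z-v\ra\le\eps$.
\end{corollary}

\section{Lower Bounds}

In this section a protocol is arbitrary. Based on the bits received so far, the server decides which device sends the next bit, or stops and outputs $\hat z$. Its own messages are free. The protocol \emph{solves} a class of instances if $\|F(\hat z)\|\le\eps$ with probability at least $2/3$ on every instance of the class that has a solution within distance $R$ of $z^0=0$. Costs are measured in the worst case.

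\begin{theorem}\label{th:lb1}
Let $L\le T$ and $\eps\le LR/64$. Consider the instances in which every $F_m$ is affine, monotone and $L$-Lipschitz, with $\|\nabla F_m\|_*\le T$. In any protocol that solves them, the devices send in total at least
\[
\frac M{1400}\min\Big\{d,\Big\lfloor\frac{TR}{64\eps}\Big\rfloor\Big\}\quad\text{bits}.
\]
\end{theorem}

So for $d\ge TR/\eps$ the monotone bound of Theorem~\ref{th:main} is optimal up to logarithms, and no further factor $1/\sqrt M$ is possible. The next theorem shows that the nuclear norm cannot be weakened.

\begin{theorem}\label{th:lb2}
Let $1\le p<\infty$ and $\eps\le\Lambda R/8$. Consider the instances in which $F$ is monotone and Lipschitz, with $\|\nabla F\|_{S_p}\le\Lambda$ almost everywhere. In any protocol that solves them, some device sends at least
\[
\min\Big\{\frac d4,\ \frac{d^{1-1/p}\Lambda R}{16\eps}\Big\}-1\quad\text{bits}.
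\]
\end{theorem}

Since $\|A\|_*\le d^{1-1/p}\|A\|_{S_p}$, Theorems~\ref{th:main} and~\ref{th:lb2} match on the whole Schatten scale.

\begin{corollary}
In the setting of Theorem~\ref{th:lb2}, let $d\ge(\Lambda R/\eps)^p$. Then the optimal number of bits per device is $\tilde\Theta(d^{1-1/p}\Lambda R/\eps)$, and \alg{MATRYOSHKA} attains it. It stays bounded as $d\to\infty$ if and only if $p=1$.
\end{corollary}

The proofs are in Appendix~\ref{app:lb}. They are in the tradition of packing and mean estimation arguments \cite{TL,ZDJW,KA}.

\section{Conclusion}

We have determined, up to logarithms, the number of bits needed to solve a monotone VI in high dimension. It is governed by the nuclear norm of the Jacobian, and it can be attained with essentially no extra rounds or operator evaluations.

Several questions remain. Our lower bounds never exceed $d$ bits per device, so they do not decide the conjecture of \cite{MASHA} for the class described by $L$ and $\mu$ alone. We do not claim that the non-monotone bound is tight. Constraints, stochastic oracles and partial participation are not covered. Finally, we have not optimized the constants or tested the method numerically.

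\newpage
\appendix
\part*{APPENDIX}

\section{Table of results}\label{app:table}

\begin{table}[h]
\centering\small
\caption{Bits sent by one device, without constant and logarithmic factors. A float counts as $\cO(1)$ bits for the earlier methods. \alg{MASHA1} uses random sparsification by a factor $\beta$ on the devices, and $\omega=\sqrt{1/M+1/\beta}$. In the monotone column the earlier methods are applied to a regularized operator. The lower bound in the first column is the case $k=d$ of Appendix~\ref{app:lb1}, where $T=d\mu$ and the distance is reduced $64$ times.}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
& Strongly monotone & Monotone, $\|F\|\le\eps$ & Non-monotone, $\|F\|\le\eps$\\
\midrule
Extra Gradient & $dL/\mu$ & $dLR/\eps$ & $dL^2R^2/\eps^2$\\
\alg{MASHA1} \cite{MASHA} & $d+\omega\, dL/\mu$ & $d+\omega\, dLR/\eps$ & $(1+\beta/M)\,dL^2R^2/\eps^2$\\
Theorem~\ref{th:main} & $T/\mu$ & $TR/\eps$ & $TL^3R^4/\eps^4$\\
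Lower bound (worst $d$) & $T/\mu$ & $TR/\eps$ & $TR/\eps$\\
\bottomrule
\end{tabular}
\end{table}

\section{Optimality of \alg{MATRYOSHKA}}\label{app:lb}

The probabilistic facts used here are listed in Appendix~\ref{app:facts}.

\subsection{Proof of Theorem~\ref{th:lb1}}\label{app:lb1}

Let $k=\min\{d,\lfloor TR/(64\eps)\rfloor\}\ge1$, and let $P$ project onto the first $k$ coordinates. Put $s=R/(4\sqrt k)$. Draw independent $b_m\sim\cN(0,Ms^2I_k)$ in the range of $P$, and set
\[
F_m(z)=\frac{64\eps}R(Pz-b_m).
\]
These operators belong to the class. A bar denotes the average over $m$. The point $\bar b$ is a solution, and $\Prob(\|\bar b\|>R)\le s^2k/R^2=1/16$. The condition $\|F(\hat z)\|\le\eps$ means $\|P\hat z-\bar b\|\le s\sqrt k/16$.

Suppose that the devices send at most $B$ bits in total, and cut the protocol off after $B$ bits on all other inputs. Fix its randomness so that it succeeds with probability at least $\frac23\cdot\frac{15}{16}=\frac58$ over the $b_m$. The transcript $\Pi$ takes at most $2^B$ values, and the inputs that produce a given transcript form a product set $A_1\times\dots\times A_M$. Hence, given $\Pi$, the $b_m$ are independent, and the law of $b_m$ has relative entropy $h_m=\ln(1/\Prob(b_m\in A_m))$ with respect to its prior. The expectation $\E\sum_mh_m$ is the entropy of $\Pi$, which is at most $B$.

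Given $\Pi$, apply Talagrand's inequality to each $m$ independently. This gives $b_m=g_m+\delta_m$, where $g_m\sim\cN(0,Ms^2I_k)$, the pairs $(g_m,\delta_m)$ are independent, and $\E[\|\delta_m\|^2\mid\Pi]\le2Ms^2h_m$. Put $\eta=\bar\delta-\E[\bar\delta\mid\Pi]$. By independence,
\[
\E\|\eta\|^2\le\frac1{M^2}\sum_m\E\|\delta_m\|^2\le\frac{2s^2B}M,
\qquad\text{so}\qquad
\Prob\Big(\|\eta\|>\frac{s\sqrt k}{16}\Big)\le\frac{512B}{Mk}.
\]
If the protocol succeeds and $\|\eta\|\le s\sqrt k/16$, then $\bar g$ lies within $s\sqrt k/8$ of the point $P\hat z-\E[\bar\delta\mid\Pi]$, which is determined by $\Pi$. Given $\Pi$, we have $\bar g\sim\cN(0,s^2I_k)$. So this event has probability at most $\Prob(\chi_k^2\le k/64)\le(e/64)^{k/2}<1/4$. Therefore $\frac58\le\frac14+\frac{512B}{Mk}$, and $B\ge Mk/1400$. \qed

\subsection{Proof of Theorem~\ref{th:lb2}}

Put $\rho=\max\{R,\,4\eps d^{1/p}/\Lambda\}$. For a unit vector $v$, let $o=(\rho+R)v$ and
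\[
F^v(z)=\nabla_z\,\phi(\|z-o\|-\rho),\qquad\text{where }\ \phi'(t)=\min\{2\eps,\ 4\eps\max\{t,0\}/R\}.
\]
Since $\phi$ is convex and nondecreasing, $F^v$ is monotone. It vanishes on the ball of radius $\rho$ around $o$, which contains $Rv$. Outside this ball, its Jacobian has one radial eigenvalue in $[0,4\eps/R]$ and $d-1$ tangential eigenvalues in $[0,2\eps/\rho]$. Thus
\[
\|\nabla F^v\|_{S_p}\le4\eps/R+2\eps d^{1/p}/\rho\le\Lambda.
\]
Give $MF^v$ to device $1$ and the zero operator to all other devices.

If $\|F^v(z)\|\le\eps$, then $\|z-o\|\le\rho+R/4$. In particular $z\ne0$. Let $\Gamma=(\rho+R)^2-(\rho+R/4)^2\ge\frac34R(\rho+R)$. Expanding the square gives $2(\rho+R)\la z,v\ra\ge\|z\|^2+\Gamma\ge2\|z\|\sqrt\Gamma$. Hence
\[
\Big\la\frac z{\|z\|},v\Big\ra\ge\frac{\sqrt\Gamma}{\rho+R}\ge\sqrt{\frac{3R}{8\rho}}.
\]
For $v$ uniform on the sphere, a fixed $z$ is therefore correct with probability at most $\exp(-3dR/(16\rho))$. If device $1$ sends at most $B$ bits, then for fixed randomness the server has at most $2^B$ possible outputs. So $\frac23\le2^B\exp(-3dR/(16\rho))$, which gives $B\ge dR/(4\rho)-1$. This is the claimed bound. \qed

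\section{Basic Facts}\label{app:facts}

For a random vector $X$ we write $\rms(X)=(\E\|X\|^2)^{1/2}$. This is a norm.

\textbf{Resolvents} \cite{BC}. Let $F$ be continuous and monotone, and let $\lambda>0$. The maps $J_\lambda=(I+\lambda F)^{-1}$ and $D_\lambda=I-J_\lambda=\lambda F\circ J_\lambda$ are defined on all of $\R^d$. Both are $1$-Lipschitz, and
\begin{equation}\label{firm}
\|D_\lambda(c')-D_\lambda(c)\|^2\le\la D_\lambda(c')-D_\lambda(c),\,c'-c\ra.
\end{equation}

\textbf{Gaussian vectors} \cite{BLM,Tal}. Let $\zeta\sim\cN(0,\sigma^2I)$ and let $G:\R^d\to\R^d$ be Lipschitz.
\begin{itemize}
\item Integration by parts: $\E\la G(\zeta),\zeta\ra=\sigma^2\,\E\tr\nabla G(\zeta)$.
\item Poincar\'e's inequality: $\E\|G(\zeta)-\E G(\zeta)\|^2\le\sigma^2\,\E\|\nabla G(\zeta)\|_{S_2}^2$.
\item Talagrand's inequality: if the law of $X$ has relative entropy $h$ with respect to that of $\zeta$, there is a coupling with $\E\|X-\zeta\|^2\le2\sigma^2h$.
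\item Among balls of a given radius, the centered one has the largest Gaussian measure. Also $\Prob(\chi^2_k\le xk)\le(xe^{1-x})^{k/2}$ for $0<x<1$.
\end{itemize}

\textbf{Spherical caps} \cite{Ball}. If $v$ is uniform on the unit sphere of $\R^d$, $\|w\|=1$ and $t\ge0$, then $\Prob(\la v,w\ra\ge t)\le e^{-dt^2/2}$.

\begin{lemma}\label{lem:noise}
Let Assumption~\ref{as:lip} hold and let $\zeta\sim\cN(0,\sigma^2I)$.
\begin{enumerate}
\item[(a)] For every $1$-Lipschitz $\varphi:\R^d\to\R^d$ we have $\E\la F(\varphi(\zeta)),\zeta\ra\le T\sigma^2$.
\item[(b)] If $F$ is monotone, then $\E\|D_\lambda(c+\zeta)-D_\lambda(c)\|^2\le\lambda T\sigma^2$ for all $c$ and $\lambda>0$.
\item[(c)] If $F$ is monotone, then $\E\|F(q+\zeta)-F(q)\|^2\le4LT\sigma^2$ for all $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) First let $F$ be continuously differentiable. Integration by parts turns the left side into $\sigma^2\,\E\tr[\nabla F(\varphi(\zeta))\nabla\varphi(\zeta)]$, and $\tr(AB)\le\|A\|_*\|B\|_{\rm op}$. In general, mollify $F$. This preserves the bound $T$, because norms are convex, and the mollified maps converge to $F$ uniformly.

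(b) By \eqref{firm} and $\E\zeta=0$, the left side is at most $\lambda\,\E\la F(J_\lambda(c+\zeta)),\zeta\ra$. Apply (a).

(c) Take $\lambda=1/L$ and $c=q+\lambda F(q)$, so that $J_\lambda(c)=q$. Put $w=D_\lambda(c+\zeta)-D_\lambda(c)$. Then $J_\lambda(c+\zeta)=q+\zeta-w$ and $F(q+\zeta-w)-F(q)=Lw$. Hence $\|F(q+\zeta)-F(q)\|\le2L\|w\|$, and (b) finishes the proof.
\end{proof}

\section{Gaussian Compressor: Handling Shared Vectors}\label{app:comp}

\begin{lemma}\label{lem:one}
For every integer $N\ge256$ and every $\sigma>0$ there is a two-round protocol with the following property. For a shared vector $a$ with $\|a\|\le N\sigma$, it produces a public vector within total variation distance $1/N$ of $\cN(a,\sigma^2I)$. Each device sends and receives $\cO\big((1+\|a\|^2/\sigma^2)\log N\log(MN)\big)$ bits in expectation.
\end{lemma}

\begin{proof}
By scaling, let $\sigma=1$. Put $h=N^{-5}$ and $A=40\ln N$.

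\emph{Measurements.} To make a measurement, the parties draw a common $g\sim\cN(0,I)$. Device $m$ rounds $\la a_m,g\ra/h$ to the nearest integer $n_m$ and sends it modulo $q=4MN^7$. The server broadcasts the sum modulo $q$. Everyone takes its representative in $(-q/2,q/2]$ and multiplies it by $h/M$.

If $|\la a,g\ra|\le N^2$, then $|\sum_mn_m|<q/2$, and the result is within $h$ of $\la a,g\ra$. An overflow thus has probability at most $2e^{-N^2/2}$. We will make at most $13N^3$ measurements, so overflows change the output law by less than $N^{-2}$ and the expected number of measurements by $\cO(1)$. We may therefore analyze the protocol without the reduction modulo $q$.

\emph{First round.} Make $k_0=\lceil A\rceil$ measurements, and let $\hat n$ be the root mean square of the results. Set
\[
k=\big\lceil A\min\{2\hat n+2,\,N\}^2\big\rceil.
\]
Then $4A\le k\le N^3$ and $\E k=\cO(A(1+\|a\|^2))$. Except with probability $\Prob(\chi^2_{k_0}\le k_0/4)\le N^{-2}$, we have $\|a\|\le2\hat n+2$. In that case $\vartheta=a/\sqrt k$ satisfies $\|\vartheta\|^2\le1/A$.

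\emph{Second round.} Make $12k$ new measurements. A direction $g$ with result $y$ is accepted, by a common coin, with probability $\pi(g)=\min\{1,\exp(y/\sqrt k-1)\}$. Output $k^{-1/2}$ times the sum of the first $k$ accepted directions, or $0$ if there are fewer.

Each direction is accepted with probability at least $\frac12e^{-1-h}\ge\frac16$. By Chernoff's bound, fewer than $k$ are accepted with probability at most $e^{-k/4}\le N^{-2}$. Up to this error we may imagine an infinite supply of directions. Then, given $k$, the accepted ones are independent, with density proportional to $\pi(g)e^{-\|g\|^2/2}$.

We have $\pi(g)\le e^{h}e^{\la\vartheta,g\ra-1}$ everywhere, and $\pi(g)\ge e^{-h}e^{\la\vartheta,g\ra-1}$ on the half-space $\la\vartheta,g\ra\le1$. On this half-space, the density of an accepted direction is therefore at least $e^{-2h}$ times that of $\cN(\vartheta,I)$. If $\|\vartheta\|^2\le1/A$, the complement has $\cN(\vartheta,I)$-measure at most $e^{-A/8}=N^{-5}$. So each accepted direction is within total variation distance $3N^{-5}$ of $\cN(\vartheta,I)$.

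Exact samples from $\cN(\vartheta,I)$ would give the output law $\cN(\sqrt k\,\vartheta,I)=\cN(a,I)$. The total error is at most $3N^{-5}\cdot N^3+3N^{-2}\le1/N$. Each of the $k_0+12k$ measurements costs $\cO(\log(MN))$ bits.
\end{proof}

\textbf{Proof of Lemma~\ref{lem:bits}.} Take $N=\max\{256,\lceil100W\rceil\}$ and replace every call by the protocol of Lemma~\ref{lem:one}. Couple the two executions call by call, until either a call has $\|a\|>N\sigma$ or the two results differ. By Markov's inequality, the first event has probability at most $W/N^2\le0.01$. There are at most $W$ calls, so the second has probability at most $W/N\le0.01$.

Up to that moment, the expected number of bits per device is $\cO(W\log N\log(MN))$. Abort the protocol when it is about to exceed $100$ times this bound. This adds at most $0.01$ to the probability that the outputs differ. \qed

\section{\alg{MATRYOSHKA}: Handling Reused Noise}\label{app:main}

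Throughout this section $F$ is monotone, Assumption~\ref{as:lip} holds, the parameters are given by \eqref{par}, and $Q_\sigma$ is the exact map \eqref{Q}. The order of the calls and their variances are deterministic, so all noise vectors can be drawn independently in advance. We allow $z^0$ to be random and independent of them, with $\rms(z^0-z^*)\le R$. Every iterate is a Lipschitz function of $z^0$ and the noise, so all second moments are finite.

The \emph{anchor} of a pair $(z,u)$ is $z-u$. For an anchor $c$, put $u^*(c)=-D_{1/\nu}(c)$. It satisfies
\begin{equation}\label{ustar}
F(c+u^*(c))+\nu u^*(c)=0.
\end{equation}

In Sections~\ref{sec:exact} and~\ref{sec:inexact} we fix a stage $s$. We write $c=z^s-u^s$, $u^*=u^*(c)$, $r=r_s$ and $\sigma=\sigma_s$, and we assume that
\begin{equation}\label{hyp}
\rms(u^s-u^*)\le r.
\end{equation}
The choice \eqref{par} gives
\begin{equation}\label{rel}
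\gamma(L+\nu)\le\frac14,\qquad 2\gamma\nu=\frac{64}K,\qquad 2(H+1)\gamma T\sigma^2=\frac{r^2}K,\qquad \theta\sigma^2\le\frac{r^2}K,\qquad \frac{T\sigma^2}\nu\le\frac{r^2}{64}.
\end{equation}

\subsection{One stage with exact proximal steps}\label{sec:exact}

The calls of \textsc{Nest} form a binary tree with $K$ leaves. A first child inherits the anchor of its parent. The anchor of a second child is that of its parent plus the noise of line~\ref{l:edge}, which we call an edge noise. For a leaf $t$, let $\zeta_t$ be the sum of its $H$ noises from line~\ref{l:leaf}. It is an isotropic Gaussian vector of variance at most $\sigma^2$. At the end of leaf $t$ we have
\[
z_H-u_H=c+\xi_t,
\]
where $\xi_t$ is $\zeta_t$ plus the at most $H$ edge noises on the path from the root to $t$.

Let $P_t(v)$ be the solution $p$ of
\begin{equation}\label{prox}
p=v-\gamma\big(F(c+\xi_t+p)+\nu p\big).
\end{equation}
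With $\alpha=1/(1+\gamma\nu)$, this equation is equivalent to
\begin{equation}\label{prox2}
c+\xi_t+p=J_{\alpha\gamma}(c+\xi_t+\alpha v).
\end{equation}
So $P_t$ is well defined and $1$-Lipschitz.

The \emph{exact stage} is the same recursion, with the same input and the same noise, except that leaf $t$ returns $P_t$ of its input. For a node $I$ of the exact stage, let $v_I$ be its input (the argument $u$), let $v_I^+$ be its output, and put $\Delta_I=v_I^+-v_I$.

\begin{lemma}\label{lem:exact}
Under \eqref{hyp},
\[
\frac1H\sum_{\text{nodes }I}\E\|\Delta_I\|^2+\frac{64}K\sum_{\text{leaves }t}\E\|v_t^+-u^*\|^2\le4r^2.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the price of reused noise.} Put $z_t^+=c+\xi_t+v_t^+$. We claim that
\begin{equation}\label{reuse}
\E\la F(z_t^+),\xi_t\ra\le(H+1)T\sigma^2.
\end{equation}
Let $\zeta$ be one of the summands of $\xi_t$. Let $S$ be the subtree below the corresponding edge, or the leaf $t$ itself if $\zeta=\zeta_t$. Freeze the input of the stage and all other noises, and replace $\zeta$ by $\zeta+h$. The input of $S$ does not change, and $\xi_{t'}$ changes by $h$ for every leaf $t'$ of $S$.

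Denote by $\delta v$ the change of a vector $v$. We show by induction, in the order of computation, that every input or output $v$ of a node of $S$ satisfies
\begin{equation}\label{ball}
\|h+\delta v\|\le\|h\|.
\end{equation}
This holds for the input of $S$, where $\delta v=0$. It is preserved by the convex combination in line~\ref{l:mom}. At a leaf with input $v$, the argument of $J_{\alpha\gamma}$ in \eqref{prox2} changes by $(1-\alpha)h+\alpha(h+\delta v)$, which has norm at most $\|h\|$. The left side of \eqref{prox2} changes by $h+\delta p$. Since $J_{\alpha\gamma}$ is $1$-Lipschitz, \eqref{ball} holds for $p$.

In particular $\|\delta z_t^+\|=\|h+\delta v_t^+\|\le\|h\|$. So $z_t^+$ is a $1$-Lipschitz function of $\zeta$, and Lemma~\ref{lem:noise}(a) gives $\E\la F(z_t^+),\zeta\ra\le T\sigma^2$. Summing over the at most $H+1$ summands proves \eqref{reuse}.

\emph{Step 2: leaves.} For a node $I$, put $G_I=\E\|v_I-u^*\|^2-\E\|v_I^+-u^*\|^2$. For a leaf $t$,
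\[
G_t=\E\|\Delta_t\|^2-2\E\la\Delta_t,v_t^+-u^*\ra.
\]
By \eqref{ustar} and \eqref{prox},
\[
-\Delta_t=\gamma\big(F(z_t^+)-F(c+u^*)\big)+\gamma\nu(v_t^+-u^*).
\]
Also $v_t^+-u^*=z_t^+-(c+u^*)-\xi_t$. Monotonicity therefore gives
\[
-\la\Delta_t,v_t^+-u^*\ra\ge\gamma\nu\|v_t^+-u^*\|^2-\gamma\la F(z_t^+)-F(c+u^*),\xi_t\ra.
\]
The vector $F(c+u^*)$ is independent of $\xi_t$. Using \eqref{reuse} and \eqref{rel}, we obtain
\begin{equation}\label{leafG}
G_t\ge\E\|\Delta_t\|^2+\frac{64}K\E\|v_t^+-u^*\|^2-\frac{r^2}K.
\end{equation}

\emph{Step 3: inner nodes.} Let $I$ have children $I_1$ and $I_2$. Then $v_{I_1}=v_I$, $v_{I_2}=v_{I_1}^+$ and $v_I^+=\tau v_{I_2}^++(1-\tau)v_I$. Hence
\[
\|v_I^+-u^*\|^2=\tau\|v_{I_2}^+-u^*\|^2+(1-\tau)\|v_I-u^*\|^2-\frac{1-\tau}\tau\|\Delta_I\|^2.
\]
Since $(1-\tau)/\tau=1/H$, this means $G_I=\tau(G_{I_1}+G_{I_2})+\frac1H\E\|\Delta_I\|^2$. We unroll this identity from the root. Every inner node receives a weight of at least $\tau^H$, and every leaf receives exactly $\tau^H$. So
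\[
\frac1H\sum_{\text{inner }I}\E\|\Delta_I\|^2+\sum_tG_t\le\tau^{-H}G_{\rm root}\le3r^2,
\]
where we used \eqref{hyp} and $\tau^{-H}\le e$. Substituting \eqref{leafG} completes the proof.
\end{proof}

\subsection{One stage of the actual method}\label{sec:inexact}

\begin{lemma}\label{lem:stage}
Assume \eqref{hyp}, and let $c'=z^{s+1}-u^{s+1}$. Then
\[
\rms\big(u^*(c')-u^*(c)\big)\le r/8,\qquad \rms\big(u^{s+1}-u^*(c')\big)\le r/2,
\]
and the expected load of the stage is $\cO(H^2K\theta)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the loop in a leaf.} Fix a leaf $t$ of the actual run. Define $a_H$ by the formula of line~\ref{l:a} as well. For $0\le i<H$ we have
\[
a_{i+1}=-\gamma\big(F(z_{i+1})-F(z_i)+\nu a_i\big),
\]
and $z_{i+1}$ is $z_i+a_i$ plus fresh noise of level $\sigma/2^{i+1}$. Lipschitzness, \eqref{rel} and Lemma~\ref{lem:noise}(c) give
\[
\rms(a_{i+1})\le\tfrac14\rms(a_i)+\tfrac14\sqrt\theta\,\sigma/2^{i+1}.
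\]
Thus $b_i=2^{i+1}\rms(a_i)/\sigma$ satisfies $b_{i+1}\le\frac12(b_i+\sqrt\theta)$. It follows that
\begin{equation}\label{bi}
b_i\le2^{-i}b_0+\sqrt\theta,\qquad \rms(a_H)\le\frac{\rms(a_0)}{K^2}+\frac{\sqrt\theta\,\sigma}{2K}.
\end{equation}
From now on we write $a_{t,i}$ and $b_{t,i}$ to indicate the leaf.

\emph{Step 2: distance to the exact stage.} Let $u$ be the actual input of leaf $t$. The definition of $a_{t,H}$ says that its output is $P_t(u-a_{t,H})$, which is within $\|a_{t,H}\|$ of $P_t(u)$. The maps $P_t$ are $1$-Lipschitz and line~\ref{l:mom} is a convex combination. So, by induction, every input and output of the actual stage is within
\[
\mathcal E=\sum_t\|a_{t,H}\|
\]
of its counterpart in the exact stage.

Put $q_t=c+\xi_t-\zeta_t+v_t$. This point is independent of $\zeta_t$. By line~\ref{l:a}, $a_{t,0}$ is within $\mathcal E/4$ of $-\gamma(F(q_t)+\nu v_t)$. By \eqref{prox},
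\[
\Delta_t=-\gamma\big(F(q_t+\zeta_t+\Delta_t)+\nu v_t+\nu\Delta_t\big).
\]
Therefore $\|a_{t,0}-\Delta_t\|\le\frac14\mathcal E+\frac14\|\Delta_t\|+\gamma\|F(q_t+\zeta_t)-F(q_t)\|$. Lemma~\ref{lem:noise}(c) and \eqref{rel} now give
\begin{equation}\label{a0}
\rms(a_{t,0})\le\frac54\rms(\Delta_t)+\frac r{4\sqrt K}+\frac14\rms(\mathcal E).
\end{equation}
Lemma~\ref{lem:exact} gives $\rms(\Delta_t)\le2\sqrt H\,r$. Summing the second bound in \eqref{bi} over the $K$ leaves, we get
\[
\rms(\mathcal E)\le\frac1K\Big(3\sqrt H\,r+\frac14\rms(\mathcal E)\Big)+\frac r{2\sqrt K}.
\]
For $H\ge9$ we have $3\sqrt{H/K}\le0.4$. Hence
\begin{equation}\label{E}
\rms(\mathcal E)\le r/\sqrt K\le r/8.
\end{equation}

\emph{Step 3: contraction.} By Lemma~\ref{lem:exact} and convexity, $\rms(\frac1K\sum_tv_t^+-u^*)\le r/4$. With \eqref{E} this gives $\rms(u^{s+1}-u^*)\le3r/8$. The new anchor $c'$ is $c$ plus the fresh noise of line~\ref{l:end}. Lemma~\ref{lem:noise}(b) and \eqref{rel} give
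\[
\E\|u^*(c')-u^*(c)\|^2\le T\sigma^2/\nu\le r^2/64.
\]
Both inequalities of the lemma follow.

\emph{Step 4: load.} The stage makes $K(H+1)$ calls of $Q$. We bound the sum of $\E\|a\|^2$ divided by the noise variance for each of the three kinds of call.
\begin{itemize}
\item Line~\ref{l:edge}. The argument is the actual increment of a first child $I$, so its norm is at most $\|\Delta_I\|+2\mathcal E$. By Lemma~\ref{lem:exact} and \eqref{E}, these calls contribute $\cO(Hr^2/\sigma^2)$.
\item Line~\ref{l:leaf}. By \eqref{bi}, these calls contribute $\sum_t\sum_{i<H}b_{t,i}^2\le3\sum_tb_{t,0}^2+2KH\theta$. By \eqref{a0}, \eqref{E} and Lemma~\ref{lem:exact}, $\sum_tb_{t,0}^2=\cO(Hr^2/\sigma^2)$.
\item Line~\ref{l:end}. We have $\rms(u^{s+1}-u^s)\le3r/8+r$, so this call contributes $\cO(r^2/\sigma^2)$.
\end{itemize}
Since $r^2/\sigma^2=(H+1)K\theta/4$ and $\theta\ge1$, the expected load is $\cO(H^2K\theta)$.
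\end{proof}

\subsection{Monotone case}\label{sec:mon}

Let $c^s=z^s-u^s$. Since $D_{1/\nu}(z^*)=0$, we have $\|u^*(c^0)\|\le\|z^0-z^*\|$. So \eqref{hyp} holds for $s=0$. By Lemma~\ref{lem:stage} it holds at every stage, and
\[
\rms\big(u^H-u^*(c^H)\big)\le\frac RK,\qquad \rms\big(u^*(c^H)\big)\le R+\sum_s\frac{r_s}8\le\frac54R.
\]
By \eqref{ustar},
\[
F(z^H)=\big[F(c^H+u^H)-F(c^H+u^*(c^H))\big]-\nu u^*(c^H).
\]
Therefore
\begin{equation}\label{final}
\rms\big(F(z^H)\big)\le\frac{LR}K+\frac54\nu R=\frac{321LR}K.
\end{equation}
The run makes $KH^2$ evaluations of each $F_m$ and $KH(H+1)$ calls of $Q$. Its expected load is $W=\cO(H^3K\theta)$.

Let $K$ be the least power of two with $K\ge3210LR/\eps$. Then $H\ge9$, and Markov's inequality gives $\|F(z^H)\|\le\eps$ with probability at least $0.99$. Also $W=\cO\big(\frac{TR}\eps\log^3\frac{LR}\eps\big)$. Lemma~\ref{lem:bits} yields the second item of Theorem~\ref{th:main}. \qed

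\subsection{Strongly monotone case}

Here $\|z-z^*\|\le\|F(z)\|/\mu$ for all $z$. Let $K$ be the least power of two with $K\ge642L/\mu$. By \eqref{final}, one run turns the bound $\rms(z^0-z^*)\le R$ into $\rms(z^H-z^*)\le R/2$. Restart from $z^H$ with $R/2$ in place of $R$.

After $n=\lceil\log_2(10R/\eps)\rceil$ runs, the distance to $z^*$ is at most $\eps$ with probability at least $0.99$. There are $\cO(nKH^2)$ evaluations and calls, and the expected total load is $\cO(nH^3K\theta)$. One application of Lemma~\ref{lem:bits} to the whole sequence of runs yields the first item of Theorem~\ref{th:main}. \qed

\subsection{Proof of Corollary~\ref{cor:gap}}

Let $\mu=\eps/R^2\le L$. The operator $F(z)+\mu(z-z^0)$ is $\mu$-strongly monotone and $(L+\mu)$-Lipschitz, and its Jacobian has nuclear norm at most $T+d\mu$. Its zero $z_\mu=J_{1/\mu}(z^0)$ lies in $\mathcal C$. For $v\in\mathcal C$,
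\[
\la F(v),z_\mu-v\ra\le\la F(z_\mu),z_\mu-v\ra=\mu\la z^0-z_\mu,z_\mu-v\ra\le\frac\mu4\|z^0-v\|^2\le\frac\eps4.
\]
Moreover $\|F(v)\|\le2LR$ on $\mathcal C$. So it is enough to compute $z_\mu$ to accuracy $\eps/(4LR)$ by the first item of Theorem~\ref{th:main}, and to project the result onto $\mathcal C$. \qed

\section{Non-monotone case: an additional method}\label{app:minty}

Under (NM) proximal steps need not be nonexpansive, so we use fresh noise at every step. Let $\gamma=1/(2L)$, $\sigma^2=R^2/(2\theta K)$ and $u^0=0$. For $k=0,\dots,K-1$, compute
\begin{align*}
p^k&=z^0+Q_\sigma(u^k), & u^{k+1/2}&=u^k-\gamma F(p^k),\\
q^k&=z^0+Q_\sigma(u^{k+1/2}), & u^{k+1}&=u^k-\gamma F(q^k).
\end{align*}
The output is $p^k$ for a common, uniformly random index $k$.

\textbf{Proof of the third item of Theorem~\ref{th:main}.} Put $u^*=z^*-z^0$, and let $\zeta$ and $\zeta'$ be the noises in $p^k$ and $q^k$. Expanding the square gives
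\[
\|u^{k+1}-u^*\|^2=\|u^k-u^*\|^2-2\gamma\la F(q^k),u^{k+1/2}-u^*\ra+\gamma^2\|F(q^k)-F(p^k)\|^2-\gamma^2\|F(p^k)\|^2.
\]
We have $u^{k+1/2}-u^*=q^k-z^*-\zeta'$. So (NM) and Lemma~\ref{lem:noise}(a) give
\[
-\E\la F(q^k),u^{k+1/2}-u^*\ra\le T\sigma^2.
\]
With $x=z^0+u^k$, Lipschitzness gives
\[
\|F(q^k)-F(p^k)\|\le\tfrac12\|F(p^k)\|+\|F(x+\zeta')-F(x+\zeta)\|.
\]
By Poincar\'e's inequality and $\|\nabla F\|_{S_2}^2\le LT$, the last term has mean square at most $2LT\sigma^2$. Combining these bounds,
\[
\E\|u^{k+1}-u^*\|^2\le\E\|u^k-u^*\|^2-\frac1{8L^2}\E\|F(p^k)\|^2+2\theta\sigma^2.
\]
Summing over $k$, we get $\E\|u^k-u^*\|^2\le2R^2$ for all $k\le K$, and $\sum_{k<K}\E\|F(p^k)\|^2\le16L^2R^2$.

For $K=\lceil1600L^2R^2/\eps^2\rceil$, the output has residual at most $\eps$ with probability at least $0.99$. The same two bounds give $\rms(u^k)\le3R$ and $\rms(u^{k+1/2})\le5R$. So the $2K$ calls have expected total load $\cO(\theta K^2)=\cO(TL^3R^4/\eps^4)$, and Lemma~\ref{lem:bits} completes the proof. \qed

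\end{document}
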